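# An $O(q^{2/3}n^{1/3})$-approximation for the maximum discrete Rayleigh quotient in signed networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a signed network, each edge records either agreement or antagonism. Tzeng, Ordozgoiti and Gionis extract conflicting groups from such a network by solving MAX-DRQ, the problem of maximizing the Rayleigh quotient of the adjacency matrix over $\{0,-1,q\}^n$. They prove an $O(q\sqrt n)$ approximation ratio. In this paper we improve the dependence on both parameters, for all $1\le q\le n$. A deterministic linear-time rounding of the leading eigenvector achieves ratio $O(\sqrt n+q^{2/3}n^{1/3})$, so the factor $q$ disappears when $q\le n^{1/4}$. A randomized polynomial-time algorithm achieves $O(q^{2/3}n^{1/3})$, with better bounds for small and for large $q$. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, neither exponent can be lowered with the other held fixed, in a guarantee valid for all $q\le n$. The algorithms also apply to weighted networks in which a heaviest edge is positive. On that class the eigenvector rounding matches the integrality gap up to a constant, for all $q\le n/6$.

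## 1 Introduction

Signed networks describe communities whose members may support or oppose one another. A basic task is to find $k$ groups that are friendly inside and hostile to each other, while the remaining nodes stay neutral. Tzeng et al. [1] find such groups one at a time, solving an instance of the *maximum discrete Rayleigh quotient* problem (MAX-DRQ) for each $q=k-1,\dots,1$.

Their main theorem gives an $O(q\sqrt n)$-approximation by rounding the leading eigenvector, and they show an $\Omega(\sqrt n)$ integrality gap. Two questions remain. Is the factor $q$ between these bounds necessary? And, as they ask in their conclusions, can semidefinite programming (SDP) go below $\sqrt n$?

We make the following contributions, for signed graphs and $1\le q\le n$.

- We round the leading eigenvector with loss $O(\sqrt n+q^{2/3}n^{1/3})$. For $q\le n^{1/4}$, this determines the integrality gap to be $\Theta(\sqrt n)$.
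- We give a randomized $O(q^{2/3}n^{1/3})$-approximation, which is polynomially below $\sqrt n$ whenever $q\le n^{1/4-\epsilon}$. Its ratio is also $O(q^{5/4}n^{1/4}\log n)$, and for $q\ge n^{3/7}$ it is $O(q^{3/4}n^{1/4}\log n)$.
- We show that, unless $\mathbf{NP}\subseteq\mathbf{BPP}$, a polynomial-time guarantee $O(q^\alpha n^\beta)$ for all $q\le n$ requires $\alpha+\beta\ge1$ and $\alpha+5\beta\ge2$.

The algorithms take advantage of the asymmetry of the alphabet. Large coordinates are expensive to round only when they are negative, and we show how to make them positive at little cost.

## 2 Related work

**Conflicting groups.** Bonchi et al. [2] introduced the two-group problem, which is the case $q=1$, and gave an $O(\sqrt n)$-approximation by independent rounding. The extension in [1] is, to our knowledge, the best published guarantee for general $q$.

**Quadratic ratio problems.** The closest algorithmic work is by Bhaskara et al. [3], who obtain $\tilde O(n^{1/3})$ for $q=1$ and arbitrary weights, and $\tilde O(n^{1/4})$ for bipartite instances. We borrow their derandomization by conditional expectations, and their idea of balancing a trivial solution against the rounding of a relaxation. Their guarantee does not transfer without loss to larger $q$: on a star, the optimum over $\{0,-1,q\}^n$ can exceed the optimum over $\{0,\pm1\}^n$ by a factor $\Omega(q)$.

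**Semidefinite rounding.** Rounding by bounded random projections is due to Nemirovski et al. [4]; see also Charikar and Wirth [5]. One of our relaxations uses a variant of the sparsity constraint $X\preceq k\,\mathrm{diag}(X)$ studied by Cifuentes and Li [6]. We also use a dichotomy between a good bounded vector and a large submatrix with small leading eigenvalue. A dichotomy of this kind appears in Janzer et al. [7].

**Hardness.** The case $q=1$ is APX-hard [3], and densest subgraph with negative weights is NP-hard [8]. Our reductions amplify the known hardness of testing copositivity [9], in the form given by the Motzkin–Straus theorem [10].

## 3 Preliminaries

Throughout, $A\neq0$ is a symmetric $n\times n$ matrix with zero diagonal and entries in $[-1,1]$, and $m$ is its number of edges. It is a *signed graph* if its entries lie in $\{0,\pm1\}$. It is *top-positive* if some entry equals $+1$. After scaling, this covers every weighted network in which an edge of largest absolute weight is positive. We call $A$ *admissible* if it is a signed graph or is top-positive.

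We write $\lambda_1(A)$ for the largest eigenvalue, $A_L$ for the principal submatrix on $L$, and $\langle\cdot,\cdot\rangle$ for the dot or Frobenius product. The all-ones matrix is $J$, and $\|\cdot\|$ is the Euclidean or operator norm. The vector $\boldsymbol\varepsilon$ is uniform in $\{\pm1\}^n$. As usual, we ignore the arbitrarily small numerical errors in eigenvectors and SDP solutions. Randomized algorithms succeed with high probability.

**Note.** The proofs are given in Appendices A–E.

## 4 Problem formulation

Let $Q(x)=x^TAx/\|x\|^2$. Given an integer $1\le q\le n$, call $x$ *feasible* if $x\in\{0,-1,q\}^n\setminus\{0\}$. MAX-DRQ asks for
$$OPT=\max\{Q(x): x\text{ feasible}\}.$$
The restriction $q\le n$ holds in the application, where $q<k\le n$. We write feasible vectors as $x=q\mathbf 1_S-\mathbf 1_T$, so that $\|x\|^2=q^2|S|+|T|$. The *integrality gap* of a class of instances is the supremum of $\lambda_1(A)/OPT$ over the class.

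## 5 Proposed approach

We use three elementary procedures. The first lets us work with real vectors in the box $[-1,q]^n$.

**Lemma 1** *Given $z\in[-1,q]^n$ with $z^TAz>0$, one can find in time $O(n+m)$ a feasible $x$ with $Q(x)\ge z^TAz/(2q\|z\|_1)$.*

Scaling a vector into this box is costly when it has a few large negative coordinates. The second procedure removes them.

> **Algorithm 1: Fold$(v,h)$**
> 1. Let $w_i=|v_i|$ on the $h$ coordinates of largest absolute value, and $w_i=0$ elsewhere.
> 2. Let $y$ be whichever of $w+v$ and $w-v$ has the larger value $y^TAy$.
> 3. Set $t=\min\{\sqrt h/\|v\|,\ q/(2\|v\|_\infty)\}$ and round $ty$ by Lemma 1.

**Lemma 2** *Let $h\ge1$ be an integer with $\Delta=v^TAv-(h-1)\|v\|^2>0$. Then* Fold *returns a feasible $x$ with*
$$Q(x)\ge\frac{\Delta}{4q\|v\|_1}\min\Big\{\frac{\sqrt h}{\|v\|},\frac{q}{2\|v\|_\infty}\Big\}.\tag{1}$$
*In particular, if $v$ has at most $\ell$ nonzero coordinates and $Q(v)\ge\lambda>0$, then $h=\lceil\lambda/2\rceil$ gives*
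$$Q(x)\ge\frac{\lambda}{16\sqrt\ell}\min\Big\{\frac{\sqrt\lambda}{q},1\Big\}.\tag{2}$$

The third procedure handles instances of small value. It is the only place where admissibility is needed.

**Lemma 3** *For admissible $A$, one can find in time $O(n+m)$ a feasible $x$ with $Q(x)\ge\min\{1,\lambda_1(A)/q\}$.*

## 6 Solving the maximum discrete Rayleigh quotient problem

### 6.1 Deterministic rounding

We fold the leading eigenvector, compare the result with the solution of Lemma 3, and keep the better one.

**Theorem 1** *Let $A$ be admissible and $1\le q\le n$. Given a leading eigenvector, one can find deterministically, in time $O(n+m)$, a feasible $x$ with*
$$Q(x)\ge\frac{\lambda_1(A)}{16\max\{\sqrt n,\ q^{2/3}n^{1/3}\}}.$$

### 6.2 Randomized rounding

To remove the term $\sqrt n$ we replace the eigenvector by semidefinite relaxations. This gives our main result.

**Theorem 2** *For admissible $A$ and $1\le q\le n$,* MAX-DRQ *has a randomized polynomial-time algorithm with approximation ratio*
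$$O\Big(\min\Big\{q^{2/3}n^{1/3},\ \ q^{5/4}n^{1/4}\log n,\ \ q^{3/4}n^{1/4}\log n+\frac nq\Big\}\Big).$$

For $q\ge\ln n$, the first bound comes from folding a random projection of an SDP solution with small diagonal. The other cases follow from the next lemma, which competes with every sufficiently flat real vector. Define
$$OPT_\varphi=\max\{Q(y):y\in\mathbb R^n\setminus\{0\},\ \|y\|_1\|y\|_\infty\le\varphi\|y\|^2\}.$$

**Lemma 4** *For admissible $A$ and $1\le\varphi\le q\le n$, one can find in randomized polynomial time a feasible $x$ with $Q(x)\ge OPT_\varphi/O(\varphi^{1/2}q^{3/4}n^{1/4}\log n)$.*

Its proof splits an SDP solution into two parts. One has low rank and is rounded by random projection. The other is reproduced from independent variables with values in $\{-1,q\}$, whose variance is $q$ rather than $1$.

### 6.3 Tightness

We first compare Theorem 1 with the integrality gap. Part (a) below is the bound of [1, Lemma 2], for which we include a short proof.

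**Lemma 5** *The integrality gap is (a) $\Omega(\sqrt n)$ on signed graphs, for every $q$, and (b) $\Omega(q^{2/3}n^{1/3})$ on top-positive matrices, for $q\le n/6$.*

The graph used in (a) is also top-positive, so Theorem 1 gives the following.

**Corollary 1** *The integrality gap is $\Theta(\sqrt n)$ on signed graphs for $q\le n^{1/4}$. It is $\Theta(\sqrt n+q^{2/3}n^{1/3})$ on top-positive matrices for $q\le n/6$.*

The next result applies to all efficient algorithms. Here $q$ is part of the input.

**Theorem 3** *Fix $\epsilon>0$ and $\gamma\in[2,4]$. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no randomized polynomial-time algorithm approximates* MAX-DRQ *within any of the following factors:*

*(a) $q^{1-\epsilon}$, on signed graphs with $q\le n\le q^{1+\epsilon}$;*

*(b) $q^{2-\epsilon}$, on signed graphs with $q^5\le n\le q^{5+\epsilon}$;*

*(c) $n^{1/2-\epsilon}$, on top-positive matrices with $q^\gamma\le n\le q^{\gamma+\epsilon}$.*

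Letting $\epsilon\to0$, with $\gamma=4$, we obtain constraints on the exponents.

**Corollary 2** *Suppose $\mathbf{NP}\not\subseteq\mathbf{BPP}$ and $\alpha,\beta\ge0$. A polynomial-time ratio $O(q^\alpha n^\beta)$ on signed graphs, for all $q\le n$, requires $\alpha+\beta\ge1$ and $\alpha+5\beta\ge2$. On all admissible matrices it also requires $\alpha+4\beta\ge2$.*

The pair $(\alpha,\beta)=(2/3,1/3)$ meets the first and the last constraint with equality.

## 7 Conclusions and future work

We have improved the ratio for MAX-DRQ on signed graphs from $O(q\sqrt n)$ to $O(q^{2/3}n^{1/3})$, for $q\le n$. On top-positive matrices, assuming $\mathbf{NP}\not\subseteq\mathbf{BPP}$, polynomial improvements over $\sqrt n$ stop at $q\approx n^{1/4}$.

Our bounds do not match at every pair $(q,n)$. For unweighted graphs, Theorem 3 leaves room for a ratio $\tilde O(q^{3/4}n^{1/4})$ for all $q$, and the integrality gap for $q>n^{1/4}$ is undetermined. As in [1], the guarantees concern a single MAX-DRQ instance rather than the full $k$-group objective.

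## References

[1] R.-C. Tzeng, B. Ordozgoiti, A. Gionis. Discovering conflicting groups in signed networks. NeurIPS, 2020.

[2] F. Bonchi, E. Galimberti, A. Gionis, B. Ordozgoiti, G. Ruffo. Discovering polarized communities in signed networks. CIKM, 2019.

[3] A. Bhaskara, M. Charikar, R. Manokaran, A. Vijayaraghavan. On quadratic programming with a ratio objective. ICALP, 2012.

[4] A. Nemirovski, C. Roos, T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. Math. Programming, 1999.

[5] M. Charikar, A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. FOCS, 2004.

[6] D. Cifuentes, Z. Li. Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron. arXiv:2603.18215, 2026.

[7] O. Janzer, I. Tomon, F. Yip. Tight bounds for positive discrepancy via eigenvalues. arXiv:2609.37961, 2026.

[8] C. Tsourakakis, T. Chen, N. Kakimura, J. Pachocki. Novel dense subgraph discovery primitives: risk aversion and exclusion queries. arXiv:1904.08178, 2019.

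[9] K. Murty, S. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. Math. Programming, 1987.

[10] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canadian J. Math., 1965.

---

# Supplementary material

## A Proofs of Lemmas 1–3 and Theorem 1

**Proof of Lemma 1:** Let $c(z)=\sum_i\max\{qz_i,-z_i\}\le q\|z\|_1$. Fix $\theta=z^TAz/(2q\|z\|_1)$ and put $\Phi(y)=y^TAy-\theta c(y)$, so that $\Phi(z)>0$.

Since $A$ has zero diagonal, $\Phi$ is affine in each coordinate on $[-1,0]$ and on $[0,q]$. Move each coordinate in turn to the better endpoint of its interval, scanning its incident edges once. The final vector $x$ has $\Phi(x)>0$ and $c(x)=\|x\|^2$. Hence $x\ne0$ and $Q(x)>\theta$. $\square$

**Proof of Lemma 2:** Note that $h\le n$, since $\Delta>0$. As $w$ has at most $h$ nonzero coordinates,
$$w^TAw\ge-(h-1)\|w\|^2\ge-(h-1)\|v\|^2.$$
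The two candidates in step 2 have average value $v^TAv+w^TAw$, so $y^TAy\ge\Delta$.

On the $h$ chosen coordinates, $0\le y_i\le2\|v\|_\infty$. On the others, $|y_i|\le\|v\|/\sqrt h$. Thus $ty\in[-1,q]^n$. Since $\|y\|_1\le2\|v\|_1$, Lemma 1 gives (1).

For (2), normalize $\|v\|=1$ and use $\Delta\ge\lambda/2$, $h\ge\lambda/2$, $\|v\|_\infty\le1$ and $\|v\|_1\le\sqrt\ell$. $\square$

**Proof of Lemma 3:** If some $A_{ij}=1$, set $x_i=x_j=-1$ and all other coordinates to zero. Then $Q(x)=1$.

Otherwise $A$ is a signed graph with only negative edges, and its maximum degree $D$ is at least $\lambda_1(A)$. Assign $q$ to a node of degree $D$, and $-1$ to $t=\min\{D,q\}$ of its neighbors. Then
$$Q(x)\ge\frac{2qt-t(t-1)}{q^2+t}\ge\frac{t(q+1)}{q(q+1)}=\frac tq.\qquad\square$$

**Proof of Theorem 1:** Put $\Gamma=q^{2/3}n^{1/3}$ and $\lambda=\lambda_1(A)$. Note that $\Gamma\ge q$ and $\Gamma^{3/2}=q\sqrt n$. If $\lambda\le\Gamma$, Lemma 3 gives value at least $\lambda/\Gamma$. Otherwise $\sqrt\lambda/(q\sqrt n)\ge1/\Gamma$, and (2) with $\ell=n$ gives the claim. Step 1 of Fold takes linear time by selection. $\square$

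## B Proof of Lemma 4

We begin with a sampling statement. Call an efficiently samplable random vector $z\in\mathbb R^n$ *tame* if each coordinate satisfies one of two conditions:

- it always lies in $[-1,q]$; or
- it is a sum of at most $n$ independent centered terms, each of absolute value at most $1$, with total variance at most $1$.

**Claim.** *If $z$ is tame, $\mathbb E\,z^TAz\ge V\ge1$ and $\mathbb E\|z\|_1\le B$, then one can find in randomized polynomial time a feasible $x$ with*
$$Q(x)\ge\frac{V}{40\,qB\ln n}.\tag{3}$$

To see this, consider $z^TAz-\frac V{2B}\|z\|_1$. It has mean at least $1/2$ and never exceeds $\|z\|_1^2\le n^4$, so it is positive with probability at least $n^{-4}/2$.

Let $\Lambda=10\ln n$. By Bernstein's inequality, $z/\Lambda\notin[-1,q]^n$ has probability at most
$$2n\exp\big(-\Lambda^2/(2+2\Lambda/3)\big)\le2n^{-9}\le n^{-4}/4.$$
Polynomially many samples therefore contain one for which the expression is positive and $z/\Lambda$ lies in the box. Applying Lemma 1 to $z/\Lambda$ proves (3).

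**Proof of Lemma 4:** Put $G=\varphi^{1/2}q^{3/4}n^{1/4}\ge q$ and $\ell=\sqrt{qn}/\varphi\ge1$. Then
$$q\sqrt{n/\ell}=\varphi\sqrt{q\ell}=G.\tag{4}$$
If $OPT_\varphi\le32G$, Lemma 3 suffices. Otherwise, by trying all powers of two up to $n$ and keeping the best output, we may assume that we know $d$ with $OPT_\varphi/2<d\le OPT_\varphi$. Set $\lambda=d/16\ge G$. We will find value $\Omega(\lambda/(G\log n))$.

*Step 1: splitting the nodes.* Maximize $\langle A-\lambda I,Y\rangle$ subject to $Y\succeq0$ and $Y_{ii}\le1$. Suppose the optimum is at least $\lambda\ell$. Then $z=Y^{1/2}\boldsymbol\varepsilon$ is tame, and we may take
$$V=\lambda(\ell+\operatorname{tr}Y)\ge2\lambda\sqrt{\ell\operatorname{tr}Y},\qquad B=\sqrt{n\operatorname{tr}Y}.$$
We are then done by (3) and (4).

Otherwise, strong duality applies, because $Y=I/2$ is strictly feasible. It gives a nonnegative diagonal matrix $D$ with $A\preceq\lambda I+D$ and $\operatorname{tr}D<\lambda\ell$. Let $L=\{i:D_{ii}>\lambda\}$ and let $R$ be its complement. Then $|L|\le\ell$ and $A_R\preceq2\lambda I$.

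If $\lambda_1(A_L)>2\lambda$, apply (2) to the leading eigenvector of $A_L$. As $\lambda\ge q$, the resulting value is at least $\lambda/(16\sqrt{q\ell})\ge\lambda/(16G)$. We may therefore assume
$$A_L\preceq2\lambda I,\qquad A_R\preceq2\lambda I.\tag{5}$$

*Step 2: the relaxation.* Let $y$ attain $OPT_\varphi$, scaled so that $\|y\|_\infty=1$. From
$$d\|y\|^2\le y^TAy\le\|y\|_1^2\le\varphi^2\|y\|^4$$
we get $\|y\|^2\ge d/\varphi^2$. Guess a power of two $\sigma$ with $\|y\|^2\le\sigma<2\|y\|^2$. By (4) and $d\ge G$,
$$\ell=\frac{G^2}{q\varphi^2}\le\frac{\sigma G}{q}.\tag{6}$$

Find a matrix $X$ and a diagonal matrix $W$ such that
$$0\preceq X\preceq W,\quad X_{ii}\le1,\quad\operatorname{tr}X\le\sigma,\quad\operatorname{tr}W\le\varphi^2\sigma^2,\quad\langle A,X\rangle\ge8\lambda\sigma.$$
This system is feasible: take $X=yy^T$ and $W_{ii}=\|y\|_1|y_i|$, where $X\preceq W$ is the Cauchy–Schwarz inequality.

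Write $X_{ij}=\langle v_i,v_j\rangle$ with $v_i\in\mathbb R^n$. The constraint $X\preceq W$ gives $\sum_jv_jv_j^T/W_{jj}\preceq I$. Here we omit indices with $W_{jj}=0$, for which $v_j=0$. Hence every $P\succeq0$ with $\operatorname{tr}P\le\ell/q$ satisfies
$$\sum_j\sqrt{v_j^TPv_j}\le\sqrt{\operatorname{tr}W}\,\Big(\sum_j\frac{v_j^TPv_j}{W_{jj}}\Big)^{1/2}\le\varphi\sigma\sqrt{\ell/q}=\frac{\sigma G}q.\tag{7}$$

*Step 3: rounding.* Let $M=\frac1q\sum_{i\in L}v_iv_i^T$, so $\operatorname{tr}M\le\ell/q$. Let $\Pi$ project onto the eigenspaces of $M$ with eigenvalue greater than $1$, and put $M'=(I-\Pi)M$. Both $\Pi$ and $M'$ have trace at most $\ell/q$, and $0\preceq M'\preceq I$.

Put $u_i=(I-\Pi)v_i$. Then $X=X'+X''$, where $X'_{ij}=v_i^T\Pi v_j$ and $X''_{ij}=\langle u_i,u_j\rangle$. One of the following cases holds.

(Case 1) $\langle A,X'\rangle\ge4\lambda\sigma$. The vector $z_j=\langle\Pi v_j,\boldsymbol\varepsilon\rangle$ is tame and has covariance $X'$. By (7), we may apply (3) with $V=4\lambda\sigma$ and $B=\sigma G/q$.

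(Case 2) $\langle A,X''\rangle\ge4\lambda\sigma$. For $i\in L$, independently let $\xi_i=q$ with probability $1/(q+1)$, and $\xi_i=-1$ otherwise. These variables have mean $0$ and variance $q$. Define
$$z_i=\xi_i\quad(i\in L),\qquad z_j=\frac1q\sum_{i\in L}\xi_i\langle u_i,u_j\rangle\quad(j\in R).$$
For $j\in R$, each term has absolute value at most $1$, and $\mathbb Ez_j^2=v_j^TM'v_j\le1$. So $z$ is tame. By (6) and (7),
$$\mathbb E\|z\|_1\le2\ell+\sigma G/q\le3\sigma G/q.$$

The covariance of $z$ agrees with $X''$ on $L\times R$ and is diagonal on $L\times L$. On $R\times R$ it equals $X''_R-Z$, where $Z_{jk}=u_j^T(I-M')u_k$, so that $0\preceq Z\preceq X''_R$. Using the zero diagonal of $A$ and (5),
$$\mathbb E\,z^TAz=\langle A,X''\rangle-\langle A_L,X''_L\rangle-\langle A_R,Z\rangle\ge4\lambda\sigma-2\lambda\operatorname{tr}X''\ge2\lambda\sigma.$$

In both cases (3) gives value at least $\lambda/(60G\ln n)$. $\square$

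## C Proof of Theorem 2

**Proof:** We run all the procedures below and return the best solution.

*The second bound.* Every feasible $x$ has $\|x\|_1\le\|x\|^2$ and $\|x\|_\infty\le q$. Thus $OPT\le OPT_q$, and we apply Lemma 4 with $\varphi=q$.

*The third bound.* Indicator vectors satisfy the constraint defining $OPT_1$. So, for $x=q\mathbf 1_S-\mathbf 1_T$,
$$x^TAx\le OPT_1\,(q^2|S|+|T|)+2q|S||T|\le(OPT_1+2n/q)\|x\|^2.$$
If $OPT\ge4n/q$, then $OPT_1\ge OPT/2$, and we apply Lemma 4 with $\varphi=1$. Otherwise Lemma 3 has ratio at most $\max\{4n/q,q\}$, and $q\le q^{3/4}n^{1/4}$.

*The first bound.* If $q<\ln n$, the second bound is $O(n^{1/3})$. If $OPT\le8\Gamma$, where $\Gamma=q^{2/3}n^{1/3}$, Lemma 3 suffices. Assume that neither holds.

We claim that some unit vector $y$ satisfies
$$Q(y)\ge OPT/2,\qquad\|y\|_\infty^2\le4q/OPT.$$
Let $x=q\mathbf 1_S-\mathbf 1_T$ be optimal. If $|S|\ge OPT/(4q)$, take $y=x/\|x\|$, which has $\|y\|_\infty^2\le1/|S|$. Otherwise
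$$\mathbf 1_T^TA\mathbf 1_T\ge x^TAx-q^2|S|^2-2q|S||T|\ge(OPT-2q|S|)\|x\|^2\ge\tfrac12OPT\,\|x\|^2.$$
Then $T\neq\emptyset$ and $|T|\ge Q(\mathbf 1_T)\ge OPT/2$, so $y=\mathbf 1_T/\sqrt{|T|}$ works.

Guess a power of two $d$ with $OPT/4<d\le OPT/2$, and note that $d\ge\Gamma$. By the claim, we can find $X\succeq0$ with
$$\operatorname{tr}X=1,\qquad X_{ii}\le2q/d,\qquad\langle A,X\rangle\ge d.$$
Sample $v=X^{1/2}\boldsymbol\varepsilon$. The variable $v^TAv-\frac d4(\|v\|^2+1)$ has mean at least $d/2\ge1/2$ and is at most $n\|v\|^2\le n^2$. It is therefore positive with probability at least $n^{-2}/2$.

By Hoeffding's inequality, except with probability $2n^{-5}\le n^{-2}/4$,
$$\|v\|_\infty^2\le24q\ln n/d\le25q^2/d.$$
Polynomially many samples give a vector $v$ with both properties.

Run Fold with $h=\lceil d/8\rceil$. Then $\Delta\ge\frac d8(\|v\|^2+1)$, and the minimum in (1) is at least $\sqrt d/(10\max\{1,\|v\|\})$. Since $\|v\|_1\le\sqrt n\|v\|$ and $\|v\|\max\{1,\|v\|\}\le\|v\|^2+1$, the output has value at least
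$$\frac{d^{3/2}}{320\,q\sqrt n}\ge\frac d{320\,\Gamma}.\qquad\square$$

## D Proof of Lemma 5

### D.1 A construction

The following construction is also used in Appendix E. Let $K$ be a symmetric $N\times N$ matrix with nonnegative diagonal and entries of absolute value at most $2N$. Put
$$\kappa=2N^2\ge\|K\|,\qquad\tau=\frac1{4N\kappa^2},\qquad\delta=\frac{\tau}{12N^2},\qquad M=I-\tau K.$$
The entries of $M$ lie in $[-1,1]$. Given positive integers $r,\ell,h$ and a sign $s\in\{\pm1\}$, define a weighted graph $\bar A$ as follows.

- For each $c\in[N]$, the set $L_c$ is a clique of size $\ell$ with weights $-1$.
- For each $c\in[N]$, the set $R_c$ consists of $r^2$ disjoint cliques of size $h$ with weights $-1$.
- Every pair in $L_c\times R_{c'}$ has weight $sM_{cc'}/r$.

Let $L=\bigcup_cL_c$ and $R=\bigcup_cR_c$. There are $N(\ell+r^2h)$ nodes. For a vector $x$, put
$$a_c=\sum_{i\in L_c}x_i,\qquad b_c=\frac1r\sum_{i\in R_c}x_i,\qquad u=\|a\|_1+\|b\|_1.$$
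A negative clique $C$ contributes $\|x_C\|^2-(\sum_{i\in C}x_i)^2$ to the quadratic form. Applying Cauchy–Schwarz to the cliques of each $R_c$ gives
$$x^T\bar Ax\le\|x\|^2+F(a,b),\qquad F(a,b)=-\|a\|^2-\|b\|^2+2s\,a^TMb.\tag{8}$$
Equality holds when $x$ is constant on each $R_c$.

*A vector of large value.* Suppose $p\ne0$ and $p^TKp=-\|p\|^2$. Let $y$ equal $(rh/\ell)p_c$ on $L_c$ and $sp_c$ on $R_c$. Then $a=sb=rhp$, so $F=2\tau r^2h^2\|p\|^2$. Also $\|y\|^2=r^2h(1+h/\ell)\|p\|^2$. Hence
$$\frac{y^T\bar Ay}{\|y\|^2}\ge\frac{2\tau h\ell}{h+\ell}\ge\tau\min\{h,\ell\}.\tag{9}$$

*A bound for feasible vectors.* Suppose that
$$p^TKp\ge\|p\|^2/N\quad\text{for all }p\ge0.\tag{10}$$
We show that every feasible $x=q\mathbf 1_S-\mathbf 1_T$ satisfies
$$x^T\bar Ax\le\Big(1+\frac{2N\ell}{qr}\Big)\|x\|^2-\delta u^2.\tag{11}$$

Let $a^+$ be the positive part of $a$, and let $\rho$ be the norm of its negative part. By (10) and the AM–GM inequality,
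$$a^TKa\ge\frac{\|a^+\|^2}N-2\kappa\rho\|a^+\|-\kappa\rho^2\ge\frac{\|a\|^2}{2N}-3N\kappa^2\rho^2.$$
With $w=sb-a$ we have $F=-\|w\|^2-2\tau a^TKa-2\tau a^TKw$. Moreover,
$$2\tau\kappa\|a\|\|w\|\le\tfrac12\|w\|^2+\tfrac{\tau}{2N}\|a\|^2.$$
Since $u^2\le6N(\|a\|^2+\|w\|^2)$, it follows that
$$F\le-\tfrac12\|w\|^2-\tfrac\tau{2N}\|a\|^2+2\rho^2\le-\delta u^2+2\rho^2.$$

As $F(a,b)=F(-b,-a)$, the bound $F\le-\delta u^2+2\rho'^2$ also holds, where $\rho'$ is the norm of the positive part of $b$. Now $\rho\le|L|=N\ell$ and $\rho'\le q|S|/r\le\|x\|^2/(qr)$. Thus
$$\min\{\rho,\rho'\}^2\le\rho\rho'\le\frac{N\ell\|x\|^2}{qr},$$
and (11) follows from (8).

### D.2 The integrality gaps

**Proof of Lemma 5:** (a) Take a negative clique on $2c$ nodes. Join one further node to it with signs $\sigma\in\{\pm1\}^{2c}$, where $\sum_i\sigma_i=0$. The vector $(1,\sigma/\sqrt{2c})$ shows that $\lambda_1\ge\sqrt{2c}$.

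Let $x=(x_0,y)$ be feasible. Let $\Sigma=\sum_iy_i$, and let $j$ be the number of coordinates of $y$ equal to $q$. Then $\|y\|_1=2qj-\Sigma$, so
$$x^TAx\le2|x_0|(2qj+|\Sigma|)-\Sigma^2+\|y\|^2\le x_0^2+4q^2j+\|y\|^2\le5\|x\|^2.$$
If $n$ is even, add an isolated node.

(b) Take $N=2$ and $K=\begin{pmatrix}1&2\\2&1\end{pmatrix}$. It satisfies (10), while $p=(1,-1)$ has $p^TKp=-\|p\|^2$.

Let $r\ge1$ be the largest integer with $2rq(1+r^2)+2\le n$, so $r=\Theta((n/q)^{1/3})$. Build $\bar A$ with $\ell=h=rq$ and $s=1$. Add a disjoint edge of weight $+1$, and add isolated nodes to reach $n$ nodes. By (11), $OPT\le5$. By (9), $\lambda_1\ge\tau rq=\Omega(q^{2/3}n^{1/3})$. $\square$

## E Proof of Theorem 3

**Proof:** We reduce from deciding whether a graph $H$ on $N$ nodes has a clique of size $\omega+1$, where $1\le\omega<N$. Let $B$ be its adjacency matrix and put
$$K=(2\omega+1)(J-B)-2J.$$

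In a yes-instance, the indicator vector $p$ of such a clique satisfies $p^TKp=-\|p\|^2$.

The Motzkin–Straus theorem [10] states that $p^TBp\le(1-1/\omega(H))\|p\|_1^2$ for all $p\ge0$, where $\omega(H)$ is the clique number. In a no-instance it gives $p^TKp\ge\|p\|_1^2/\omega$ for all $p\ge0$, so (10) holds.

Set $q=N^j$, where $j$ is a large constant depending on $\epsilon$. We write $\lesssim$ to hide a factor polynomial in $N$ and $\log n$, of degree independent of $j$. By increasing $j$, such factors become an arbitrarily small power of $q$. Apply the construction of Appendix D.1 with the following parameters.

| Part | $s$ | $r$ | $\ell$ | $h$ | $OPT$, yes-instance | $OPT$, no-instance |
|---|---|---|---|---|---|---|
| (a) | $+1$ | $1$ | $q$ | $q$ | $\gtrsim q$ | $\lesssim1$ |
| (b) | $-1$ | $q$ | $q^3$ | $q^3$ | $\gtrsim q^3$ | $\lesssim q$ |
| (c) | $-1$ | $\lceil q^{\gamma/2-1}\rceil$ | $rq$ | $q^2$ | $\gtrsim rq\gtrsim\sqrt n$ | $\lesssim1$ |

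The numbers of nodes lie in the stated ranges. It therefore suffices to establish the last two columns with probability at least $8/9$. In a yes-instance, the vector $y$ of (9) is feasible in (b) and (c), because $rh/\ell=q$ and $s=-1$. In (a), the vector $-y$ is feasible.

*Part (c).* Add a disjoint edge of weight $+1$ to $\bar A$. The two bounds follow from (9) and (11).

*Passing to signed graphs.* For (a) and (b), independently replace each weight $w$ between $L$ and $R$ by $\operatorname{sign}(w)$ with probability $|w|$, and by $0$ otherwise. This produces a signed graph $A=\bar A+E$. The entries of $E$ are centered, bounded by $1$, and have variance at most $1/r$.

In a yes-instance, $y^TEy$ has variance at most $4\|y_L\|^2\|y_R\|^2\le\|y\|^4$. By Chebyshev's inequality and (9), $OPT\ge\tau\ell-3$ with probability at least $8/9$.

For no-instances we apply Bernstein's inequality, with a union bound over the at most $n^t$ node sets of each size $t$. With probability $1-O(n^{-2})$, all $U\subseteq L$ and $U'\subseteq R$ satisfy
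$$|\mathbf 1_U^TE\mathbf 1_{U'}|\le C\Big(\sqrt{|U||U'|\,t\ln n/r}+t\ln n\Big),\qquad t=|U|+|U'|,\tag{12}$$
where $C$ is an absolute constant.

Fix a feasible $x=q\mathbf 1_S-\mathbf 1_T$. Then $x^TEx/2$ is a combination of four terms $\mathbf 1_U^TE\mathbf 1_{U'}$, with $U\in\{S\cap L,T\cap L\}$ and $U'\in\{S\cap R,T\cap R\}$.

- Two *pure* terms have coefficients $q^2$ and $1$. For each of them, the coefficient times $t$ is at most $\|x\|^2$.
- Two *mixed* terms have coefficient $-q$. They vanish if $S=\emptyset$.

Summing the coordinates of $x$ also gives
$$\big|\,q|S|-|T|\,\big|\le ru.\tag{13}$$

*Part (a).* Here $r=1$ and $n=2Nq$. By (13),
$$\|x\|_1\le u+2\min\{q|S|,|T|\}\le u+2\sqrt{q|S|n},$$
so $\|x\|_1^2\le2u^2+16N\|x\|^2$.

By AM–GM, the right side of (12) is at most $\delta|U||U'|+\Lambda t$ for some $\Lambda\lesssim1$. If $S\ne\emptyset$, each mixed term has $qt\le qn\le2N\|x\|^2$. Summing the four terms,
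$$x^TEx\le2\delta\|x_L\|_1\|x_R\|_1+(4+8N)\Lambda\|x\|^2.$$
The first summand is at most $\delta\|x\|_1^2/2\le\delta u^2+8N\delta\|x\|^2$. Adding (11) gives $OPT\lesssim1$.

*Part (b).* Here $r=q$. Let $\mu=\min\{|U|,|U'|\}\le Nq^3$. Since $|U||U'|\le\mu t$, inequality (12) gives
$$|\mathbf 1_U^TE\mathbf 1_{U'}|\lesssim t\big(1+\sqrt{\mu/q}\big)\lesssim qt.$$
The pure terms therefore contribute $\lesssim q\|x\|^2$.

A mixed term contributes $\lesssim qt+t\sqrt{q\mu}$. For such a term, $t\le\|x\|^2$ and $\mu\le|S|$, and (13) gives $t\le2q|S|+qu$. Hence
$$qt+t\sqrt{q\mu}\le q\|x\|^2+2\sqrt N\,q^3|S|+qu\sqrt{q|S|}\lesssim q\|x\|^2+u\sqrt q\,\|x\|.$$
By AM–GM, $x^TEx-\delta u^2\lesssim q\|x\|^2$. Adding (11), in which $\ell/(qr)=q$, gives $OPT\lesssim q$. $\square$
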